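\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}_r}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}

\title{The Optimal Sample Size and Error Constant of the Amplitude-Based Model for Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a matrix $X_0\in\R^{n\times m}$ of rank at most $r$ from $p$ noisy amplitudes $y=|\A(X_0)|+\eta$. Ge and Xu proved that rank-constrained least squares has error at most $K\|\eta\|_2/\sqrt p$, with $K$ bounded, when $\A$ is Gaussian and $p$ is a large multiple of $(m+n)r$. We determine the sample size and the constant in this theorem. Let $d=r(m+n-r)$ and $k=p-2d+1$. We first show that $K\le e^{O(p/k)}$ for every $p\ge 2d$. Moreover, $(2+\varepsilon)d$ measurements give a dimension-free constant for every i.i.d.\ ensemble with a small-ball property, without moment assumptions. We then show that both the sample size and the exponent are optimal for Gaussian measurements, whatever the decoder. Finally, we find the exact rate of blow-up. If $n/(m+n)\to\beta\in(0,1)$ and $r^2\ll k\ll d$, then $K^{k/d}\to4\beta^{-\beta}(1-\beta)^{-(1-\beta)}$ in probability. For square matrices the base is $8$, in contrast with the base $4$ known for vectors.
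\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Phase retrieval}
Detectors in crystallography and diffraction imaging record magnitudes only. The real version of the resulting inverse problem asks for $x_0\in\R^n$, up to sign, given $y_i=|\inner{a_i,x_0}|+\eta_i$ for $i\in[p]:=\{1,\dots,p\}$. The amplitude-based model fits the numbers $|\inner{a_i,x}|$ to these data by least squares.

\subsubsection{Low-rank phase retrieval}
Let $1\le r\le\min\{m,n\}$, and let $\M$ be the set of matrices in $\R^{n\times m}$ of rank at most $r$. In low-rank phase retrieval the unknown is $X_0\in\M$, and the data are
\[
y=|\A(X_0)|+\eta,\qquad \A(X)=(\inner{A_1,X},\dots,\inner{A_p,X})^\top,
\]
where $\inner{A,X}=\Tr(A^\top X)$. The rank-constrained least squares model is
\begin{equation}\label{model}
\hat X\in\argmin_{X\in\M}\ \||\A(X)|-y\|_2 .
\end{equation}
Put $\dist(X,Y)=\min\{\|X-Y\|_F,\|X+Y\|_F\}$. We denote by $K(\A)$ the least constant $K$ such that
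\begin{equation}\label{err}
\dist(\hat X,X_0)\le K\,\frac{\|\eta\|_2}{\sqrt p}
\end{equation}
for all $X_0\in\M$, all $\eta\in\R^p$ and all solutions $\hat X$ of \eqref{model}. If there is no such constant, we set $K(\A)=\infty$.

The main theorem of Ge and Xu \cite[Theorem 1.2]{GX} gives \eqref{err} with an absolute constant, with high probability, if $\A$ is Gaussian and $p\ge C(m+n)r$ for an unspecified large $C$. It leaves open how many measurements are really needed, how $K$ depends on their number, and whether the Gaussian law is essential.

\subsection{Our Contributions}
We answer these three questions. The ensembles we consider are the following.

\begin{definition}
We call $\A$ an i.i.d.\ ensemble if $A_1,\dots,A_p$ are independent copies of a random matrix $A$. Its small-ball function is
\[
\psi(t)=\sup\big\{\PP[|\inner{A,H}|<t]:\ \|H\|_F=1,\ \mathrm{rank}(H)\le2r\big\}.
\]
The ensemble is Gaussian if $A$ has independent $\mathcal N(0,1)$ entries. In that case $\psi(t)\le t$.
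\end{definition}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\|\cdot\|$ is the operator norm, and
\[
d=r(m+n-r),\qquad k=p-2d+1,\qquad \tau=\frac{d}{mn}.
\]
Thus $d=\dim\M$. Note that $d\ge r\max\{m,n\}$ and $1/d\le\tau\le\min\{1,2r/\min\{m,n\}\}$.

\subsubsection{The Error Bound}
Our first theorem holds for every $p\ge2d$ and requires no moments.

\begin{thm}\label{thm:upper}
Let $\A$ be an i.i.d.\ ensemble with $p\ge2d$, and let $t>0$ satisfy $\psi(t)\le e^{-24p/k}$. Then, with probability at least $1-e^{-p}$,
\[
K(\A)\le t^{-1}\sqrt{8p/k}.
\]
For the Gaussian ensemble this gives $K(\A)\le e^{26p/k}$. If $X_0$ is fixed in advance, then $p\ge d+1$ suffices: \eqref{err} holds for this $X_0$ and all $\eta$, with the same constant and probability, when $k$ is replaced by $p-d$ throughout.
\end{thm}

\begin{remark}
The Gaussian case with $p\ge4d$ already contains \cite[Theorem 1.2]{GX}. For $p\ge(2+\varepsilon)d$ we have $p/k\le1+2/\varepsilon$, so the constant depends only on $\varepsilon$ and $\psi$. We obtain $K(\A)\le e^{Cp/k}$ also for rank-one measurements $A=ab^\top$ with independent standard Gaussian $a,b$, where $\psi(t)\le C\sqrt t$ by \cite{CW}. The same holds for independent standard Cauchy entries, where $\psi(t)\le t$.
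\end{remark}

\subsubsection{Tightness and the Exact Rate}
The next theorem shows that the factor $2$ and the exponent $p/k$ cannot be improved.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for the Gaussian ensemble whenever $d\ge C$.

$(\mathrm I)$ If $p\le2d-8$, then with probability at least $(1+C\tau)^{-1}$ there are $X\ne\pm Y$ in $\M$ with $|\A(X)|=|\A(Y)|$. In that case $K(\A)=\infty$.

$(\mathrm{II})$ If $p\ge2d$, then $K(\A)\ge c\,e^{cp/k}$ with probability at least $(1+C\tau)^{-1}$.

$(\mathrm{III})$ If $p\ge2d$, then $K(\A)\ge c\min\{e^{cp/k},p^{1/4}\}$ with probability at least $1-e^{-\sqrt p/2}$.
\end{thm}

The probability in (I) and (II) is bounded away from zero for all ranks, and it tends to one when $r=o(\min\{m,n\})$. For small ranks we can also identify the constant in the exponent.

\begin{thm}\label{thm:exact}
Consider a sequence of Gaussian ensembles with $p\ge2d$ and
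\begin{equation}\label{regime}
\frac n{m+n}\to\beta\in(0,1),\qquad \frac{r^2}k\to0,\qquad \frac kd\to0 .
\end{equation}
Put $\omega=-\beta\log\beta-(1-\beta)\log(1-\beta)$. Then
\[
\frac kd\log K(\A)\longrightarrow\log4+\omega\qquad\text{in probability}.
\]
In particular, if $m=n$ and $p=(2+\varepsilon)d$ with $r/n\ll\varepsilon\ll1$, then $K(\A)=8^{(1+o(1))/\varepsilon}$.
\end{thm}

\begin{remark}
The lower bounds in Theorems \ref{thm:lower} and \ref{thm:exact} hold for every decoder, by Lemma \ref{lem:KL}. We do not settle uniqueness for the seven values $2d-7\le p\le2d-1$. We make no claim about algorithms for \eqref{model}, or about the nuclear-norm models of \cite{GX}.
\end{remark}

\subsection{Related Work}

\subsubsection{Phase Retrieval}
When $m=1$, the signal set is $\R^n$, and uniqueness requires $p\ge2n-1$ \cite{BCE}. The bound \eqref{err} for $p\ge Cn$ is due to Huang and Xu \cite{HX}, and its complex version to Xia and Xu \cite{XX}. Bandeira, Cahill, Mixon and Nelson \cite{BCMN} proved dimension-free stability for $(2+\varepsilon)n$ Gaussian vectors.

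The closest precedents for Theorem \ref{thm:exact} are recent. Shmalo \cite{Sh} used a second moment argument to show that the Gaussian stability constant at $p=2n-1$ is $4^{n+o(n)}$. Wen, H\"aggblom and Yang \cite{WHY} obtained $4^{(1+o(1))n/k'}$, where $k'=p-2n+2=o(n/\log n)$, for i.i.d.\ subgaussian entries with a bounded density. These proofs work with singular values of row submatrices, and so they use that the signal set is a linear space. The term $\omega$ in Theorem \ref{thm:exact} comes from the unknown row and column spaces and has no counterpart there.

\subsubsection{Low-rank Matrix Recovery}
For linear measurements, Cand\`es and Plan \cite{CP} proved stable recovery from $C(m+n)r$ Gaussian samples. Li, Lee and Bresler \cite{LLB} reached essentially the minimal number of samples, with a modulus of stability that depends on the dimensions. For $m=n\ge2r$, generic linear measurements are injective on $\M$ once $p\ge4r(n-r)=2d-2r^2$ \cite{ENP,Xu}. By Theorem \ref{thm:lower}\,(I), losing the signs therefore costs at least $2r^2-7$ further Gaussian measurements when $r=o(n)$.

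\subsubsection{Low-rank Phase Retrieval}
Algorithms have been analyzed for column-wise measurements \cite{VNE} and for intensity measurements \cite{LBER}. Stability on general signal sets is treated in \cite{EM,HL}. As in \cite{GX}, the sample size there is an unspecified multiple of a complexity parameter. That about twice the dimension of a semialgebraic set suffices for \emph{uniqueness} is a known principle; see \cite{BDES}.

Our proof of Theorem \ref{thm:upper} combines three known tools. They are Warren's count of sign patterns \cite{Wa,GJ}, the Vapnik--Chervonenkis argument with a long second sample \cite{KPW}, and the small-ball approach of Koltchinskii and Mendelson \cite{KM}. The lower bounds use the second moment method, as \cite{Sh} does. The main additional ingredient is a probability measure on rank-$r$ matrices whose moments are dominated by those of the sphere $\mathbb S^{d-1}$.

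\section{Preliminaries}
We write $U_r=\{H\in\M:\|H\|_F=1\}$. For $X\ne\pm Y$ we put
\[
V_1=\frac{X-Y}{\|X-Y\|_F},\qquad V_2=\frac{X+Y}{\|X+Y\|_F},
\]
and we use repeatedly the identity
\begin{equation}\label{min}
\big||\inner{A,X}|-|\inner{A,Y}|\big|=\min\{|\inner{A,X-Y}|,\,|\inner{A,X+Y}|\}.
\end{equation}

\subsection{The Lower Lipschitz Constant}
Define
\[
L(\A)=\inf_{X,Y\in\M,\ X\ne\pm Y}\frac{\||\A(X)|-|\A(Y)|\|_2}{\sqrt p\,\dist(X,Y)} .
\]

\begin{lemma}\label{lem:KL}
We have $1/L(\A)\le K(\A)\le2/L(\A)$. No decoder satisfies \eqref{err} for all $X_0$ and $\eta$ with a constant smaller than $1/L(\A)$.
\end{lemma}
\begin{proof}
A minimizer satisfies $\||\A(\hat X)|-y\|_2\le\|\eta\|_2$. Hence $\||\A(\hat X)|-|\A(X_0)|\|_2\le2\|\eta\|_2$, which gives the upper bound. A decoder satisfying \eqref{err} must return $\pm X$ on the input $|\A(X)|$. This input also arises from $X_0=Y$ and $\eta=|\A(X)|-|\A(Y)|$, which gives the lower bound.
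\end{proof}

\subsection{Sign Patterns and Measures of Sets}
We use Warren's theorem in the form of \cite[Corollary 2.1]{GJ}: if $M\ge D_0$, then $M$ polynomials of degree at most $g$ on $\R^{D_0}$ realize at most $(8egM/D_0)^{D_0}$ sign patterns in $\{-,0,+\}^M$. For $t>0$ and $X\neq\pm Y$, let
\[
S_{X,Y}=\big\{A\in\R^{n\times m}:\ \min\{|\inner{A,V_1}|,|\inner{A,V_2}|\}<t\big\}.
\]

\begin{lemma}\label{lem:count}
Let $D_0=2d-1$, and fix $A_1,\dots,A_N$ with $N\ge D_0$. As $X\ne\pm Y$ range over $\M$, there are at most $8^d(64eN/D_0)^{D_0}$ different sets $\{i\in[N]:A_i\in S_{X,Y}\}$. If $Y$ is fixed, the same statement holds with $D_0=d$.
\end{lemma}
\begin{proof}
Every $X\in\M$ can be written as $B_1B_2$, where $B_1\in\R^{n\times r}$ and some $r$ columns of $B_2\in\R^{r\times m}$ form $I_r$. This gives $\binom mr\le2^d$ quadratic parametrizations, each in $d$ variables. Write $Y=B_3B_4$ in the same way.

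The set $S_{X,Y}$ is unchanged when $X$ and $Y$ are multiplied by the same nonzero number. We may therefore assume that one of the $2nr\le2^d$ entries of $(B_1,B_3)$ equals $1$. This leaves at most $8^d$ parametrizations in $2d-1$ variables. In each of them, the index set is determined by the signs of the $2N$ polynomials $\inner{A_i,X\mp Y}^2-t^2\|X\mp Y\|_F^2$, which have degree at most $4$. Warren's theorem gives the bound. If $Y$ is fixed, we parametrize $X$ alone and do not rescale.
\end{proof}

For the exact rate we need the measure of small sets of pairs of subspaces. Put
\[
s=2r,\qquad D=s(m+n-2s)=2d-6r^2 .
\]

\begin{lemma}\label{lem:grass}
Assume \eqref{regime}. Let $E_0\subset\R^n$ and $F_0\subset\R^m$ be fixed $s$-dimensional subspaces, and let $E,F$ be independent uniformly distributed ones. Let $\phi_1,\dots,\phi_{2s}$ list the principal angles between $E$ and $E_0$ and those between $F$ and $F_0$.

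$(\mathrm I)$ Uniformly in $\delta>0$, we have $\PP[\sum_i\sin^2\phi_i\le s\delta^2]\le\delta^{D-2s}e^{-\omega d+o(d)}$.

$(\mathrm{II})$ If $\delta\to0$, then $\PP[\sum_i\tan^2\phi_i\le s\delta^2,\ \max_i\tan\phi_i\le2\delta]\ge\delta^{D}e^{-\omega d+o(d)}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:grass}.
\end{proof}

\subsection{Gaussian-type Inequalities}
We use three standard facts \cite{DS}. A $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies
\begin{equation}\label{conc}
\PP[f\ge\E f+u]\le e^{-u^2/2}\qquad(u\ge0).
\end{equation}
If $b=o(a)$, then all singular values of an $a\times b$ standard Gaussian matrix are $(1+o(1))\sqrt a$ in probability. Finally, the Chevet--Gordon inequality gives, for the Gaussian ensemble,
\begin{equation}\label{chevet}
\E\sup_{H\in U_l}\|\A(H)\|_2\le\sqrt p+\E\sup_{H\in U_l}\inner{A,H}\le\sqrt p+\sqrt l(\sqrt m+\sqrt n).
\end{equation}

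The next lemma is a small-ball estimate that is accurate on the exponential scale.

\begin{lemma}\label{lem:affine}
Let $J\in\R^{p\times D}$, $D\le p$, have independent centered rows, each with covariance $\Sigma_1$ or $\Sigma_2$, where $\Tr\Sigma_1=\Tr\Sigma_2=D$. Let $g\sim\mathcal N(0,I_p)$ be independent of $J$. For $\delta>0$ and $0<\gamma<1$,
\[
\PP\Big[\min_{\|z\|_2\le\delta}\|g+Jz\|_2\le\gamma^2\delta\sqrt p\Big]\le e\sqrt p\,e^{2\gamma p}\delta^p .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:affine}.
\end{proof}

\subsection{A Probability Measure on Low-rank Matrices}
Let $P\in\R^{n\times r}$ and $Q\in\R^{m\times r}$ be uniformly distributed matrices with orthonormal columns. Let $G\in\R^{(m+n-r)\times r}$ be standard Gaussian, with $P,Q,G$ independent, and put $W=G^\top G$. We denote by $\mu$ the law of
\[
X=\frac{PW^{1/2}Q^\top}{\sqrt{\Tr W}}\in U_r .
\]

\begin{lemma}\label{lem:gram}
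Let $\Delta$ be the Gram determinant of four independent matrices with law $\mu$. For $0\le\alpha\le d-4$,
\[
\E\,\Delta^{-\alpha/2}\le1+C\tau\Big(\frac d{d-\alpha}\Big)^{9/2}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:gram}.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of the Error Bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put
\[
D_0=p-k,\qquad l=D_0+\lceil k/2\rceil,\qquad \Lambda=\lceil e^{21p/k}\rceil,\qquad N=2p\Lambda .
\]
Since $p\ge k$, we have $8\Lambda\le e^{24p/k}$. Thus each $S_{X,Y}$ has probability at most $2\psi(t)\le1/(4\Lambda)$. Let $\mathcal E$ be the event that some $S_{X,Y}$ contains $A_i$ for at least $l$ indices $i\in[p]$. We claim that
\begin{equation}\label{claim}
\PP[\mathcal E]\le e^{-p}.
\end{equation}
Outside $\mathcal E$, every pair $X\ne\pm Y$ has at least $p-l+1\ge k/2$ indices with $A_i\notin S_{X,Y}$. At these indices the quantity in \eqref{min} is at least $t\dist(X,Y)$. Hence $L(\A)\ge t\sqrt{k/(2p)}$, and Lemma \ref{lem:KL} gives the stated bound. In the Gaussian case we take $t=e^{-24p/k}$ and use $\sqrt{8x}\le e^{2x}$ for $x\ge1$. For a fixed $X_0$ we set $Y=X_0$ and replace $k$ by $p-d$. Then $D_0=d$, and the argument is unchanged.

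We now prove \eqref{claim}. Draw further independent copies $A_{p+1},\dots,A_N$. Let $\mathcal E'$ be the event that some $S_{X,Y}$ contains $A_i$ for at least $l$ indices in $[p]$ and for at most $2p$ indices in $[N]$. Both events are semialgebraic, hence measurable. Condition on $A_1,\dots,A_p$ and take a set witnessing $\mathcal E$. On average it contains at most $N/(4\Lambda)=p/2$ of the new matrices. By Markov's inequality it contains at most $p$ of them with probability at least $1/2$. Therefore $\PP[\mathcal E]\le2\PP[\mathcal E']$.

The joint law of $A_1,\dots,A_N$ is invariant under permutations, so we may fix these matrices and order them at random. A given set of at most $2p$ indices occupies $l$ or more of the first $p$ places with probability at most $\binom pl(2p/N)^l\le2^p\Lambda^{-l}$. By Lemma \ref{lem:count} and $(ep/D_0)^{D_0}\le e^p$, the number of sets to consider is at most $(1024e)^p\Lambda^{D_0}$. Consequently
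\[
\PP[\mathcal E]\le(4096e)^p\Lambda^{-k/2}\le e^{9.4p-10.5p}\le e^{-p}.\qedhere
\]
\end{proof}

\subsection{Proofs of Tightness and of the Exact Rate}
From now on $\A$ is Gaussian. Appending a measurement cannot decrease $\sqrt p\,L(\A)$, so in bounding $L(\A)$ from above we may assume that $p=2h$ is even. We first set up a second moment estimate that serves both theorems.

Let $\Omega$ be a compact subset of
\[
\Omega_0=\{(X,Y)\in U_r\times U_r:\ |\inner{X,Y}|\le1/2\}
\]
with $\nu:=(\mu\otimes\mu)(\Omega)\ge1/2$, and define
\[
\ell=\min_{(X,Y)\in\Omega,\ \#I=h}\Big(\sum_{i\in I}\inner{A_i,V_1}^2+\sum_{i\in[p]\setminus I}\inner{A_i,V_2}^2\Big)^{1/2}.
\]
This is a $1$-Lipschitz function of $(A_1,\dots,A_p)$. On $\Omega_0$ the matrices $V_1,V_2$ are orthonormal and $1\le\|X\pm Y\|_F\le\sqrt3$. By \eqref{min},
\begin{equation}\label{Lell}
L(\A)\le\sqrt{3/p}\;\ell .
\end{equation}

Let $X,Y,X',Y'$ have law $\mu$, let $I,I'$ be uniform $h$-subsets of $[p]$, and let all six be independent. Let $\Delta$ be the Gram determinant of the four matrices, and let $\mathcal O$ be the event that $(X,Y)$ and $(X',Y')$ both lie in $\Omega$. For $0<t\le1/2$ and $a,b\in\{1,2\}$, put
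\[
q_{ab}=\inner{V_a,V_b'},\qquad \rho_{ab}=\max\Big\{t,\sqrt{1-q_{ab}^2}\Big\},\qquad \rho=\min_{a,b}\rho_{ab}.
\]
Finally, put $j=\#(I\cap I')$, $\alpha=\max\{j,h-j\}$ and
\[
R=\mathbf 1_{\mathcal O}\,(\rho_{11}\rho_{22})^{-j}(\rho_{12}\rho_{21})^{-(h-j)},\qquad T=\E[R\,\mathbf 1_{\alpha>d-4}].
\]
Since $j$ is hypergeometric, Hoeffding's inequality gives
\begin{equation}\label{hoef}
\PP[\alpha>3h/5]\le2e^{-h/50}.
\end{equation}

\begin{lemma}\label{lem:second}
If $d\ge C$ and $d-4\le h\le5d/4$, then
\begin{equation}\label{PZ}
\PP\Big[\ell\le3t\sqrt{p\log(1/t)}\Big]\ge\frac{(\nu-2^{-p})^2}{1+C\tau+T}.
\end{equation}
Moreover, on the event $\alpha>d-4$,
\begin{equation}\label{Rbound}
R\le\mathbf 1_{\mathcal O}\min\big\{\rho^{-(k+7)}\Delta^{-(d-4)/2},\ \rho^{-p}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Step 1: Pointwise bounds for $R$.

Work on $\mathcal O$ and let $\Xi=(q_{ab})$. The Gram determinant of $V_1,V_2,V_1',V_2'$ is
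\[
\det(I_2-\Xi\Xi^\top)=\frac{\Delta}{(1-\inner{X,Y}^2)(1-\inner{X',Y'}^2)}\ge\Delta .
\]
By Hadamard's inequality,
\[
\Delta\le\prod_a(1-q_{a1}^2-q_{a2}^2)\le\prod_{a,b}(1-q_{ab}^2)\le\prod_{a,b}\rho_{ab}^2 .
\]
As $\rho_{ab}\le1$, it follows that $R\le\Delta^{-\alpha/2}$. If $\alpha>d-4$, then $h-\alpha\le d-4$. Lowering the two exponents $\alpha$ to $d-4$ costs a factor of at most $\rho^{-2(h-d+4)}=\rho^{-(k+7)}$. This gives the first bound in \eqref{Rbound}. The second holds because the four exponents add up to $p$.

Step 2: The two moments.

Let $w(x)=t^{-1}\exp(-(1-t^2)x^2/(2t^2))$. If $g,g'$ are jointly Gaussian standard variables with correlation $q$, direct integration gives $\E w(g)=1$ and
\[
\E\,w(g)w(g')=\big(1-(1-t^2)^2q^2\big)^{-1/2}\le\max\big\{t,\sqrt{1-q^2}\big\}^{-1}.
\]
Consider the following function of $\A$:
\[
\Phi=\E_{X,Y,I}\Big[\mathbf 1_\Omega(X,Y)\prod_{i\in I}w(\inner{A_i,V_1})\prod_{i\notin I}w(\inner{A_i,V_2})\Big].
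\]
Independence of the $A_i$ gives $\E\Phi=\nu$ and $\E\Phi^2\le\E R$. We split $\E R$ according to $\alpha$, which is independent of $\Delta$. Since $3h/5\le3d/4$, Step 1 and Lemma \ref{lem:gram} show that the range $\alpha\le3h/5$ contributes at most $1+C\tau$. By \eqref{hoef}, the range $3h/5<\alpha\le d-4$ contributes at most $Cd^{9/2}e^{-h/50}\le C/d\le C\tau$. Thus $\E\Phi^2\le1+C\tau+T$.

The Cauchy--Schwarz inequality gives $\PP[\Phi\ge t^p]\ge(\nu-t^p)^2/\E\Phi^2$. On the other hand, $\Phi\le t^{-p}\exp(-(1-t^2)\ell^2/(2t^2))$. So $\Phi\ge t^p$ implies $\ell^2\le\frac{16}3t^2p\log(1/t)$, and \eqref{PZ} follows.
\end{proof}

\subsection*{A. Proof of Theorem \ref{thm:lower}}
\begin{proof}
Take $\Omega=\Omega_0$. By orthogonal invariance $\E\inner{X,Y}^2=1/(mn)$, so $\nu\ge1-4/d$. Since $1/d\le\tau$, the right side of \eqref{PZ} is at least $(1+C\tau)^{-1}$ whenever $T\le C\tau$.

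For (I) it suffices to treat $p=2d-8$. Then $\alpha\le h=d-4$, so $T=0$ for every $t$. Letting $t\to0$ in \eqref{PZ} gives $\PP[\ell=0]\ge(1+C\tau)^{-1}$. The minimum defining $\ell$ is attained. When $\ell=0$, a minimizing pair satisfies $X\ne\pm Y$ and, by \eqref{min}, $|\A(X)|=|\A(Y)|$.

For (II) and (III), put $t=\exp(-d/(100(k+7)))$. Suppose first that $t>1/2$. Then $k\ge cd$, so $p/k\le C$. Taking a fixed $X\in U_r$ and $Y=0$, we see from \eqref{conc} that $L(\A)\le2$ with probability at least $1-e^{-p/2}$. This proves both assertions in this case.

Now suppose that $t\le1/2$. Then $k+7\le d/69$, and Lemma \ref{lem:second} applies. Using $\rho\ge t$, \eqref{Rbound}, \eqref{hoef} and Lemma \ref{lem:gram}, we get
\[
T\le Cd^{9/2}e^{-h/50}\,t^{-(k+7)}=Cd^{9/2}e^{-h/50+d/100}\le C\tau .
\]
Hence $\ell\le C\sqrt{pt}$ with probability at least $(1+C\tau)^{-1}$. Since $t\le e^{-cp/k}$, assertion (II) follows from \eqref{Lell} and Lemma \ref{lem:KL}.

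The last probability is at least an absolute constant. Applying \eqref{conc} to $-\ell$ therefore gives $\E\ell\le C\sqrt{pt}+C$. Applying it to $\ell$ with $u=p^{1/4}$ gives $L(\A)\le C(\sqrt t+p^{-1/4})$ with probability at least $1-e^{-\sqrt p/2}$. This proves (III).
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:exact}}
\begin{proof}
By \eqref{regime}, we have $r=o(\min\{m,n\})$, $\tau\to0$, $p=(2+o(1))d$ and
\begin{equation}\label{surplus}
p-D=k+6r^2-1=(1+o(1))k,\qquad s^2=o(k).
\end{equation}
Put $\theta=\log4+\omega$, fix $0<\varepsilon<1$, and let $\gamma=\varepsilon/10$. By Lemma \ref{lem:KL}, it suffices to prove the theorem with $1/L(\A)$ in place of $K(\A)$.

\medskip
Step 1: Upper bound for $L(\A)$.

Let $t=\exp(-(\theta-\varepsilon)d/k)$, so that $t\to0$. Let $\Omega$ consist of the pairs in $\Omega_0$ for which the $s$-th singular values of $V_1$ and $V_2$ are at least $(1-\gamma)/\sqrt s$. With the notation used to define $\mu$,
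\[
X\mp Y=[P_X,P_Y]\ \mathrm{diag}\Big(\frac{W_X^{1/2}}{\sqrt{\Tr W_X}},\ \mp\frac{W_Y^{1/2}}{\sqrt{\Tr W_Y}}\Big)\ [Q_X,Q_Y]^\top .
\]
Realize the uniform frames as polar factors of Gaussian matrices. In probability, the outer factors then have all singular values $1+o(1)$, and the middle factor has all singular values $(1+o(1))/\sqrt r$. Hence $\nu\to1$.

We claim that, uniformly for $0<\delta\le\gamma$,
\begin{equation}\label{tail}
\PP[\mathcal O,\ \rho\le\delta]\le(1-\gamma)^{-2p}\,\delta^{D-2s}e^{-\omega d+o(d)},
\end{equation}
and we prove this in Step 3. By \eqref{Rbound}, on the event $\alpha>d-4$ we have
\[
R\le\gamma^{-(k+7)}\Delta^{-(d-4)/2}+\mathbf 1_{\mathcal O}\mathbf 1_{\rho\le\gamma}\,\rho^{-p}.
\]
The right side is independent of $\alpha$. Its first term has mean at most $e^{o(d)}$, by Lemma \ref{lem:gram}. Since $\rho\ge t$, the mean of the second term is
\[
\int_t^\infty p\,\delta^{-p-1}\,\PP[\mathcal O,\ \rho\le\min\{\delta,\gamma\}]\,\mathrm d\delta
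\le(1-\gamma)^{-2p}\,t^{-(p-D+2s)}e^{-\omega d+o(d)} .
\]
Also, because $h-d+4=o(d)$,
\[
\PP[\alpha>d-4]\le2\sum_{i<h-d+4}\binom hi^2\Big/\binom{2h}h=4^{-d}e^{o(d)} .
\]
Together with \eqref{surplus}, these estimates give
\[
T\le e^{o(d)}\big(4^{-d}+(1-\gamma)^{-4d}e^{-\varepsilon d}\big)\to0 .
\]
By \eqref{PZ} and \eqref{Lell}, with probability tending to one,
\[
L(\A)\le Ct\sqrt{\log(1/t)}=\exp\big(-(\theta-\varepsilon+o(1))d/k\big).
\]

Step 2: Lower bound for $L(\A)$.

Now let $t=\exp(-(\theta+\varepsilon)d/k)$ and $\delta=22t/\gamma^2$. Let $\mathcal G$ be the event that $\|\A(H)\|_2\le5\sqrt p$ for all $H\in U_{6r}$. By \eqref{chevet} and \eqref{conc}, $\PP[\mathcal G]\to1$. Fix a $t$-net $\mathcal S$ of the Frobenius unit sphere of $\R^{s\times s}$ with $\#\mathcal S\le(3/t)^{s^2}$. Independently of $\A$ and of each other, draw Haar orthogonal matrices $[P,P_\perp]\in\R^{n\times n}$ and $[Q,Q_\perp]\in\R^{m\times m}$, where $P$ and $Q$ have $s$ columns.

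Suppose that $\mathcal G$ holds and $L(\A)<t$. By \eqref{min}, there are $X\ne\pm Y$ in $\M$ and labels $a_1,\dots,a_p\in\{1,2\}$ with
\[
\sum_{i=1}^p\inner{A_i,V_{a_i}}^2\le pt^2 .
\]
Choose $s$-dimensional subspaces $E_0$ and $F_0$ containing the column spaces and the row spaces, respectively, of both $X$ and $Y$. Conditionally on $\A$, the ranges of $P$ and $Q$ satisfy the event of Lemma \ref{lem:grass}\,(II) with probability at least $\delta^De^{-\omega d+o(d)}$.

On that event, $E_0$ and $F_0$ are the ranges of $P+P_\perp Z_1$ and $Q+Q_\perp Z_2$, where the singular values of $Z_1$ and $Z_2$ are the numbers $\tan\phi_i$. Thus $\|Z_1\|,\|Z_2\|\le2\delta$, and the vector $z=(Z_1,Z_2)/\sqrt s\in\R^D$ has norm at most $\delta$. For $a=1,2$ we can write
\[
\lambda_aV_a=(P+P_\perp Z_1)S_a(Q+Q_\perp Z_2)^\top,\qquad\|S_a\|_F=1,\quad 0<\lambda_a\le1+4\delta^2\le2 .
\]
Take $\bar S_a\in\mathcal S$ within distance $t$ of $S_a$, and put
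\[
\tilde V_a=P\bar S_aQ^\top+P_\perp Z_1\bar S_aQ^\top+P\bar S_aZ_2^\top Q_\perp^\top .
\]
The difference $\lambda_aV_a-\tilde V_a$ has rank at most $6r$. Its Frobenius norm is at most $(1+4\delta)t+4\delta^2$, which is eventually at most $2t$. Using $\mathcal G$, we obtain
\begin{equation}\label{lin}
\Big(\sum_i\inner{A_i,\tilde V_{a_i}}^2\Big)^{1/2}\le2t\sqrt p+2\cdot10t\sqrt p=\gamma^2\delta\sqrt p .
\end{equation}

The left side of \eqref{lin} equals $\|g+Jz\|_2$, where $g_i=\inner{P^\top A_iQ,\bar S_{a_i}}$ and the $i$-th row of $J$ is
\[
\sqrt s\,\big(P_\perp^\top A_iQ\bar S_{a_i}^\top,\ Q_\perp^\top A_i^\top P\bar S_{a_i}\big).
\]
Fix the two orthogonal matrices, the labels and the two net points. The blocks $P^\top A_iQ$, $P_\perp^\top A_iQ$ and $P^\top A_iQ_\perp$ are independent and standard Gaussian. Hence $g\sim\mathcal N(0,I_p)$ is independent of $J$. The covariance of a row of $J$ depends only on its label and has trace $s(n-s)+s(m-s)=D$. So Lemma \ref{lem:affine} applies. A union bound over labels and net points, together with Fubini's theorem, yields
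\[
\PP[\mathcal G,\ L(\A)<t]\cdot\delta^De^{-\omega d+o(d)}\le2^p(3/t)^{2s^2}e\sqrt p\,e^{2\gamma p}\delta^p .
\]
By \eqref{surplus},
\[
\PP[\mathcal G,\ L(\A)<t]\le e^{(\theta+4\gamma+o(1))d}\,t^{(1+o(1))k}=e^{(4\gamma-\varepsilon+o(1))d}\to0 .
\]
Since $\varepsilon$ is arbitrary, Steps 1 and 2 give the theorem.

\medskip
Step 3: Proof of \eqref{tail}.

Suppose that $\mathcal O$ holds and $1-q_{ab}^2\le\delta^2\le\gamma^2$. For a suitable sign,
\[
\|V_a\mp V_b'\|_F^2=\frac{2(1-q_{ab}^2)}{1+|q_{ab}|}\le\frac{\delta^2}{(1-\gamma)^2}.
\]
Let $V_a=P\Sigma Q^\top$ and $V_b'=P'\Sigma'Q'^\top$ be reduced singular value decompositions, both of rank $s$. The nearest-point projection onto the convex set $\{H:\|H\|\le(1-\gamma)/\sqrt s\}$ is odd and is a contraction in the Frobenius norm. It truncates singular values, so it sends $V_a$ to $(1-\gamma)PQ^\top/\sqrt s$, and likewise for $V_b'$. Therefore
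\[
\frac{s\delta^2}{(1-\gamma)^4}\ge\|PQ^\top\mp P'Q'^\top\|_F^2\ge2s-\|P^\top P'\|_F^2-\|Q^\top Q'\|_F^2=\sum_{i=1}^{2s}\sin^2\phi_i .
\]
Here the $\phi_i$ are the principal angles between the column spaces and between the row spaces of $V_a$ and $V_b'$. Under $\mu\otimes\mu$, the column and row spaces of $V_a$ are independent uniform $s$-dimensional subspaces, and they are independent of $V_b'$. Lemma \ref{lem:grass}\,(I) and a union bound over $a,b$ give \eqref{tail}.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:grass}}\label{app:grass}
We recall the following fact \cite[Chapter 7]{Ea}. If $s\le a\le n-s$, then a block $Z$ of $a$ rows of a uniform $n\times s$ matrix with orthonormal columns has the density
\[
c_{n,a}\det(I_s-Z^\top Z)^{(n-a-s-1)/2}\,\mathbf 1_{\|Z\|<1},\qquad
c_{n,a}=\pi^{-as/2}\prod_{i=0}^{s-1}\frac{\Gamma((n-i)/2)}{\Gamma((n-a-i)/2)} .
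\]

\begin{proof}
Let $u\in\{0,1\}$ and $a=n-s-u$. Since $s=o(n)$, Stirling's formula shows that each ratio of Gamma functions is $(n/(2e))^{a/2}e^{o(n)}$, uniformly in $i$. Hence $c_{n,a}=(n/(2\pi e))^{as/2}e^{o(d)}$, and the same holds with $m$ in place of $n$. The ball $\mathcal B_u(\delta)$ of radius $\sqrt s\,\delta$ in $\R^{D-2us}$ has volume $(2\pi e\delta^2/(m+n))^{(D-2us)/2}e^{o(d)}$. As $s(m+n)/2=(1+o(1))d$, we obtain, uniformly in $\delta$,
\begin{equation}\label{vol}
c_{n,n-s-u}\,c_{m,m-s-u}\,\mathrm{vol}\,\mathcal B_u(\delta)=\delta^{D-2us}e^{-\omega d+o(d)} .
\end{equation}

We may assume that $E_0$ and $F_0$ are spanned by the first $s$ coordinate vectors. Take uniform orthonormal bases of $E$ and $F$, and let $Z_1,Z_2$ be their blocks below the first $s$ rows. The singular values of these blocks are the numbers $\sin\phi_i$.

(I) Delete one row from each block. The remaining entries have joint density at most $c_{n,n-s-1}c_{m,m-s-1}$. On the event in question they lie in $\mathcal B_1(\delta)$. Now apply \eqref{vol} with $u=1$.

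(II) Put $\delta'=\delta/\sqrt{1+4\delta^2}$. The event holds if $(Z_1,Z_2)\in\mathcal B_0(\delta')$ and $\|Z_1\|,\|Z_2\|\le2\delta'$. On this set the joint density is at least $c_{n,n-s}c_{m,m-s}$. A uniform point of $\mathcal B_0(\delta')$ has the direction of a standard Gaussian pair $(G_1,G_2)$. In probability, this pair has Euclidean norm $(1+o(1))\sqrt{s(m+n)}$, while $\|G_1\|,\|G_2\|\le(1+o(1))\sqrt{m+n}$. So the operator norm conditions hold on a fraction $1-o(1)$ of the ball. We conclude by \eqref{vol} with $u=0$, since $(\delta'/\delta)^D=e^{o(d)}$.
\end{proof}

\section{Proof of Lemma \ref{lem:affine}}\label{app:affine}
\begin{proof}
Put $b=\gamma^3p$. The event says that $g$ lies in the convex body with support function
\[
v\mapsto\delta\big(\|J^\top v\|_2+\gamma^2\sqrt p\,\|v\|_2\big)\le\delta\sqrt{1+\gamma}\,\big(v^\top(JJ^\top+bI_p)v\big)^{1/2}.
\]
The right side is the support function of an ellipsoid. The density of $g$ is at most $(2\pi)^{-p/2}$, and the unit ball of $\R^p$ has volume at most $(2\pi e/p)^{p/2}$. By Jensen's inequality, the probability is therefore at most
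\begin{equation}\label{ell}
\delta^p\big(e(1+\gamma)/p\big)^{p/2}\big(\E\det(JJ^\top+bI_p)\big)^{1/2}.
\end{equation}

Let $p_a$ rows have covariance $\Sigma_a$, where $p_1+p_2=p$. Write $\Sigma_a=\sum vv^\top$, with $v$ running over a finite list $\mathcal V_a$. By the Cauchy--Binet formula,
\[
\det(I_D+x_1\Sigma_1+x_2\Sigma_2)=\sum_{j_1,j_2}c_{j_1j_2}x_1^{j_1}x_2^{j_2},
\]
where $c_{j_1j_2}\ge0$ is the sum of the Gram determinants of all selections of $j_1$ vectors from $\mathcal V_1$ and $j_2$ vectors from $\mathcal V_2$. A Gram determinant is a quadratic form in each of its vectors. Hence a family of $j_1$ rows of the first kind and $j_2$ rows of the second kind has expected Gram determinant $j_1!j_2!c_{j_1j_2}$.

We expand in principal minors and use $b^l/l!\le e^{bx}x^{-l}$ to get
\[
\E\det(JJ^\top+bI_p)=\sum_{j_1\le p_1,\,j_2\le p_2}c_{j_1j_2}\prod_{a=1}^2\frac{p_a!\,b^{p_a-j_a}}{(p_a-j_a)!}
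\le\det(I_D+x_1\Sigma_1+x_2\Sigma_2)\prod_{a=1}^2\frac{p_a!\,e^{bx_a}}{x_a^{p_a}} .
\]
Take $x_a=p_a/(\gamma p)$, with the convention $0^0=1$. By the arithmetic--geometric mean inequality, the determinant on the right is at most $(1+1/\gamma)^D\le(1+1/\gamma)^p$. Since $p_a!\le e\sqrt p\,(p_a/e)^{p_a}$, we obtain
\[
\E\det(JJ^\top+bI_p)\le e^2p\,(p/e)^p(1+\gamma)^pe^{\gamma^2p}.
\]
Substitution in \eqref{ell} finishes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:gram}}\label{app:gram}
We use classical identities of James and Constantine for the zonal polynomials $C_\kappa$; see \cite[Sections 7.2 and 7.4]{Mu}. Below, $\kappa$ is a partition of $j$ with at most $r$ parts, $(a)_j=a(a+1)\cdots(a+j-1)$, $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$, and $N=m+n-r$. The matrices $P,Q,W$ are those in the definition of $\mu$.
\begin{itemize}
\item[(Z1)] $C_\kappa(S)$ depends only on the nonzero eigenvalues of $S$. If $S\succeq0$, then $C_\kappa(S)\ge0$ and $\sum_\kappa C_\kappa(S)\le(\Tr S)^j$.
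\item[(Z2)] For $B\in\R^{r\times n}$, we have $\E(\Tr BP)^{2j}=(1/2)_j\sum_\kappa C_\kappa(BB^\top)/(n/2)_\kappa$.
\item[(Z3)] For $m\times m$ matrices $S_1,S_2\succeq0$ and a Haar orthogonal $O$, we have $\E\,C_\kappa(S_1OS_2O^\top)=C_\kappa(S_1)C_\kappa(S_2)/C_\kappa(I_m)$.
\item[(Z4)] $\E\,C_\kappa(W)=2^j(N/2)_\kappa C_\kappa(I_r)$ and $C_\kappa(I_r)/C_\kappa(I_m)=(r/2)_\kappa/(m/2)_\kappa$.
\end{itemize}

\begin{proof}
Step 1: Moments of $\mu$.

Let $\|H\|_F=1$ and $j\ge1$. The variable $\Tr W\sim\chi^2_d$ is independent of $X$ and has $j$-th moment $2^j(d/2)_j$. Apply (Z2) with $B=W^{1/2}Q^\top H^\top$. The nonzero eigenvalues of $BB^\top$ are those of $H^\top H\,QWQ^\top$. Averaging over $Q$ by (Z3) and over $W$ by (Z4), we find
\[
\E\inner{X,H}^{2j}=\frac{(1/2)_j}{(d/2)_j}\sum_\kappa\frac{(N/2)_\kappa(r/2)_\kappa}{(n/2)_\kappa(m/2)_\kappa}\,C_\kappa(H^\top H).
\]
Each ratio in the sum is a product of $j$ factors
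\[
\frac{(N+x)(r+x)}{(n+x)(m+x)},\qquad x>-r,
\]
and at least one of them has $x=0$. The denominator exceeds the numerator by $(n-r)(m-r)\ge0$. So every factor lies in $(0,1]$, and a factor with $x=0$ equals $\tau$. By (Z1),
\begin{equation}\label{mom}
\E\inner{X,H}^{2j}\le\tau\,\frac{(1/2)_j}{(d/2)_j}.
\end{equation}

Step 2: Distance to a subspace.

Let $\Pi$ be the orthogonal projection onto a three-dimensional subspace of $\R^{n\times m}$. The average of $\inner{X,H}^{2j}$ over the unit sphere of this subspace is $\|\Pi X\|_F^{2j}/(2j+1)$. Hence \eqref{mom} gives
\[
\E\|\Pi X\|_F^{2j}\le\tau\,\frac{(3/2)_j}{(d/2)_j}=\tau\,\E\xi^j,\qquad \xi\sim\mathrm{Beta}\Big(\frac32,\frac{d-3}2\Big).
\]
The Taylor coefficients of $(1-x)^{-\alpha/2}$ are nonnegative. For $0\le\alpha\le d-4$ we therefore have
\begin{equation}\label{distE}
\E\|X-\Pi X\|_F^{-\alpha}\le1+\tau\,\E(1-\xi)^{-\alpha/2}
=1+\tau\,\frac{\Gamma(\frac d2)\Gamma(\frac{d-\alpha-3}2)}{\Gamma(\frac{d-3}2)\Gamma(\frac{d-\alpha}2)}
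\le1+C\tau\Big(\frac d{d-\alpha}\Big)^{3/2}.
\end{equation}
The same bound holds for subspaces of smaller dimension, since enlarging a subspace does not increase the distance to it.

Finally, $\Delta^{1/2}$ is the product of the distances of the second, third and fourth matrices to the spans of their predecessors. Apply \eqref{distE} conditionally three times, starting with the fourth matrix. Since $\tau\le1$, the cube of the right side of \eqref{distE} is at most $1+C\tau(d/(d-\alpha))^{9/2}$.
\end{proof}

\end{document}
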